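# Optimal inference for the indirect effect through several layers of high-dimensional mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear mediation models in which an exposure acts through a fixed number $L$ of ordered layers, each with $p$ variables. Every variable has at most $s$ parents among the mediators, with $s$ known and $s\log p\lesssim n$. The errors are sub-Gaussian and well conditioned, the matrices linking layers have bounded norm, and the exposure coefficients are unrestricted. We construct polynomial-time confidence intervals for the serial indirect effect that are valid over the whole model. When $s^L\le p^{1/2-\xi}$ for some $\xi>0$, we prove that their worst-case length is optimal up to constants at every signal strength $\rho\in[0,1]$.

Under incomplete mediation with $\rho=1$, the optimal length is $n^{-1/2}+s^{(L+1)/2}(\log p)/n$. Under complete mediation it solves an explicit max–min recursion, and it can be polynomially shorter than the least squares interval for the total effect. For $s$ and $\rho$ that are powers of $n$, with $s$ below $n^{1/2}$, the recursion has a phase transition at $s\rho^2=1$. Below it, the rate exponent grows without bound in the number of layers. Above it, the exponent stops growing after finitely many layers.

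## 1 Introduction

Measuring mediators can make an effect easier to detect. Under complete mediation the indirect and total effects are equal, yet a test of the former can have more power (Kenny and Judd, 2014). Zhou, Wang and Zhao (2020) extended this finding to one layer of high-dimensional mediators. They gave a debiased estimator whose asymptotic variance is at most that of least squares, and used it to search for genetic variants acting through gene expression.

Their theory requires sparse precision matrices and excludes the point where both coefficient vectors vanish. The excluded point matters, because genetic effects are weak and the relative gain from mediators is largest near it. Lin et al. (2023) obtained a test that is valid there and allows arbitrary exposure–mediator coefficients. They add a term of order $1/n$ to the estimated variance, so the rejection threshold stays at least of order $n^{-1/2}$. Lahiry, Mukherjee and Sur (2026) study the one-layer model in proportional dimensions.

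Mediators also often come in ordered layers, such as methylation, expression and protein abundance. Serial mediation is standard in low dimensions (Hayes, 2013), and Kundu, Chen and Song (2026) give recent tests for ordered mediators. If each link of a known chain with $L$ mediators has size $\rho$, the effect is $\rho^{L+1}$, and its delta-method standard error is of order $\rho^Ln^{-1/2}$. This suggests that each layer multiplies the precision by $1/\rho$. To our knowledge, it has not been determined how much of this gain survives when the layers are high-dimensional and the links are unknown.

We answer this question, up to constant factors, for sparse linear models with a fixed number of layers. Coverage is required for all exposure coefficients. Length is evaluated at the worst law whose links have operator norm at most $\rho$. Our upper bounds need $s\log p\lesssim n$, and our lower bounds also need $s^L\le p^{1/2-\xi}$. There are three main findings.

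1. With one layer and incomplete mediation, the optimal length is $\rho n^{-1/2}+s(\log p)/n$. Complete mediation caps this at $n^{-1/2}$. These rates include $\rho=0$ and need no sparse precision matrix.
2. With $L$ layers, incomplete mediation and $\rho=1$, root-$n$ inference is possible exactly when $s^{(L+1)/2}\log p\lesssim n^{1/2}$. The first layer may then contain of order $(n/\log^2p)^{L/(L+1)}$ true mediators.
3. Under complete mediation, the optimal length is given by recursion (7) below. As $\rho\to0$, the known-chain rate is attainable exactly when $s^{(L+1)/2}\log p\lesssim\rho n^{1/2}$. The recursion determines what remains of the gain beyond that point.

## 2 Proposed methods

### 2.1 Mediation model and notation

For subject $i=1,\dots,n$, let $S_i$ be a scalar exposure, $G_{1i},\dots,G_{Li}\in\mathbb R^p$ the layers of mediators, and $Y_i$ the outcome. We treat the exposures as fixed and scale them so that $\sum_iS_i^2=n$. Put $d=L+1$ and $G_{di}=Y_i$. Let $Z_{ji}$ stack $G_{1i},\dots,G_{j-1,i}$. The model is

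$$
G_{1i}=\gamma S_i+E_{1i},\qquad G_{ji}=A_jZ_{ji}+\zeta_jS_i+E_{ji}\quad(j=2,\dots,d).\tag{1}
$$

Write $A_j=(D_j,B_j)$, where $B_j$ multiplies layer $j-1$ and $D_j$ multiplies the earlier layers. Set $B_1=\gamma$ and $v_j=B_j\cdots B_1$. Our target is the indirect effect along the paths that visit every layer,

$$
\beta=v_d=B_dB_{d-1}\cdots B_2\gamma .
$$

Mediation is *complete* if every $D_j$ and $\zeta_j$ is zero, in which case $\beta$ is the total effect. For $L=1$, (1) is the model of Zhou et al. (2020) with one exposure.

The *strength* of a law is $\max_{1\le j\le d}\|B_j\|$, where $\|\cdot\|$ is the operator norm. An interval is *honest* over a class if it covers $\beta$ with probability at least $1-\alpha$ under every law in the class. Each row of each $A_j$ will have at most $s$ nonzero entries. Throughout,

$$
\lambda=\{(\log p)/n\}^{1/2},\qquad 0^0=1 .
$$

### 2.2 Intuitions

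An edge whose weight is a small multiple of $\lambda$ cannot be located among $p$ candidates. Suppose that $Y$ has a clearly visible tree of ancestors, of depth $k$ and with $s^k$ leaves. Each leaf may have $s$ further parents, attached by edges too weak to find. If the exposure has effect $e$ on each hidden parent, these parents contribute about $\rho^ks^{1+k/2}\lambda e$ to $\beta$.

Two things limit this contribution. First, $e$ must be too small to reveal the hidden parents. How small that is depends on the same inference problem at a smaller depth. Second, under complete mediation we can regress a weighted sum of the leaves directly on $S$, which reveals any contribution above $\rho^kn^{-1/2}$.

Taking the smaller of these two limits, and then the worst $k$, gives a recursion. Our procedure follows it by estimating the effect of the exposure on every mediator, one layer at a time.

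### 2.3 Inference for the indirect effect under incomplete mediation

The tuning constants $C_0,C_1,C_2$ below are chosen sufficiently large, in that order.

**Data reduction.** Let $I_0$ contain the $\lceil n/2\rceil$ subjects with the largest $S_i^2$, and compute the slopes

$$
\tilde v_j=\sum_{i\in I_0}S_iG_{ji}\Big/\sum_{i\in I_0}S_i^2 .
$$

Pair the remaining subjects. Combine the two observations in each pair using a unit vector orthogonal to their two exposures. The resulting observations follow (1) with zero exposure. Divide them into $d$ folds of size $m=\lfloor n/(4d)\rfloor$.

On fold 1, estimate every row of every $A_j$ by the lasso with penalty $C_0\lambda$, giving $\hat A_j=(\hat D_j,\hat B_j)$. For $j\ge2$, let $\mathbf G_j,\mathbf Z_j,\mathbf E_j$ denote the matrices whose rows are the corresponding vectors in fold $j$.

We now process the layers $h=1,\dots,d$ in order. For each $h<d$, this produces an error bound $\hat e_h$, an estimate $\bar v_h$ and weights $w_{h+1}$.

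**Backward step.** Fix a variable in layer $h$, and let $u_h$ be its coordinate vector. For $j=h,\dots,2$, define

$$
u_{j-1}=\arg\min\bigl\{\|u\|_2:\ \|u-\hat B_j^\top u_j\|_1\le C_1s\lambda\|u_j\|_1\bigr\},\qquad
f_j=\begin{pmatrix}\hat D_j^\top u_j\\ u_{j-1}\end{pmatrix}.\tag{2}
$$

Let $\kappa_h=\lambda$ for $h<d$ and $\kappa_d=n^{-1/2}$. For an *entry layer* $l\in\{1,\dots,h\}$, define the estimate and radius

$$
T_l=u_l^\top\tilde v_l+\sum_{j=l+1}^h m^{-1}w_j^\top(\mathbf G_ju_j-\mathbf Z_jf_j),\tag{3}
$$

$$
R_l=C_2\Bigl[\kappa_h\|u_l\|_2+\sum_{j=l+1}^h\bigl\{\kappa_h\|u_j\|_2\|\bar v_{j-1}\|_2+s\lambda\|u_j\|_1(\hat e_{j-1}+\lambda\|\bar v_{j-1}\|_2)\bigr\}\Bigr].\tag{4}
$$

Under incomplete mediation we use $l=1$.

**Forward step.** If $h<d$, let $\hat v_h$ collect the estimates for all variables in layer $h$, and let $\hat e_h$ be the largest of their radii. Let $\bar v_h$ be $\hat v_h$ soft-thresholded at $\hat e_h$. Writing $\iota(v)$ for $v$ preceded by zeros for the earlier layers, put

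$$
w_{h+1}=\arg\min\bigl\{\|w\|_2:\ \|m^{-1}\mathbf Z_{h+1}^\top w-\iota(\bar v_h)\|_\infty\le C_1\lambda\|\bar v_h\|_2\bigr\}.\tag{5}
$$

Set $w_{h+1}=0$ if the constraint is infeasible. When $h=d$, report $[T_l-R_l,\ T_l+R_l]$.

### 2.4 Inference for the indirect effect under complete mediation

Under complete mediation, $\tilde v_l$ is unbiased for $v_l$ at every layer. We run the same procedure, but for each variable we choose the entry layer $l$ that minimizes $R_l$. An early entry reduces the noise, while a late entry avoids bias from undetected edges. The choice $l=h$ is least squares on $I_0$, so the final length never exceeds $2C_2n^{-1/2}$.

Both procedures use $s$ and the constant $M$ of Section 3, and neither uses $\rho$. They require at most $dp$ lasso fits, $L$ quadratic programs and $O(d^2p)$ matrix–vector products. Problem (2) is solved by truncating the largest entries; see Lemma 1.

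### 2.5 Connections to existing work

The weights (5) follow Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). The telescoping correction in (3) is familiar from off-policy evaluation (Kallus and Uehara, 2020) and dynamic covariate balancing (Viviano and Bradic, 2021). Efficient estimation in a known, low-dimensional linear graph is treated by Guo and Perković (2022). We add the shrinkage in both directions and the recursive choice of entry layer.

Guo et al. (2019) obtained estimation rates that depend on signal strength for the inner product of two sparse regression vectors. These are close in form to our one-layer rate. The barrier $s(\log p)/n$ for a single coefficient is due to Ren et al. (2015) and Cai and Guo (2017), and Xie and Huang (2026) treat general known loadings. Lemma 2 below adapts the Gaussian mixture argument of Ren et al. and Cai and Guo. Our lower bounds apply it repeatedly, each time imitating a direct effect by hidden paths through earlier layers.

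## 3 Theoretical Results

Fix $L\ge1$, $M\ge2$, $\alpha\in(0,1/4)$ and $\xi\in(0,1/2)$. The positive constants $c,C,p_0$ depend only on these quantities. In particular, they do not depend on $n,p,s$ or $\rho$. The tuning constants depend only on $L,M,\alpha$.

**Assumption 1.** The $E_{ji}$ are independent over $j$ and $i$, and identically distributed over $i$. They have mean zero, $\operatorname{cov}(E_{ji})\succeq M^{-1}I$, and $\mathrm E\exp(x^\top E_{ji})\le\exp(M\|x\|_2^2/2)$ for all $x$.

**Assumption 2.** For $j\ge2$, $\|A_j\|\le M$ and each row of $A_j$ has at most $s$ nonzero entries.

**Assumption 3.** We have $s\ge2$, $p\ge p_0$ and $s\log p\le cn$.

Let $\mathcal P_I$ be the class of laws (1) satisfying Assumptions 1 and 2, and let $\mathcal P_C$ be its subclass with complete mediation. Neither class restricts $\gamma$. The errors within a layer may have a dense, unknown covariance matrix.

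### 3.1 Incomplete Mediation

Define

$$
\psi_I=\rho^Ln^{-1/2}+s\lambda^2\max(\rho s^{1/2},\,s\lambda)^{L-1}.\tag{6}
$$

**Theorem 1.** *Under Assumption 3, the following hold for every $\rho\in[0,1]$.*

*(a) The interval of Section 2.3 is honest over $\mathcal P_I$. At every law in $\mathcal P_I$ of strength at most $\rho$, with probability at least $1-\alpha$, it covers $\beta$ and has length at most $C\psi_I$.*

*(b) If $s^L\le p^{1/2-\xi}$, there is a Gaussian law in $\mathcal P_I$ of strength at most $\rho$ at which every interval that is honest over $\mathcal P_I$ has length at least $c\psi_I$, with probability at least $1-3\alpha$.*

*(c) If $s^L\le p^{1/2-\xi}$ and $|\beta_1|\le c\min(\psi_I,\rho^{L+1})$, there is a Gaussian law in $\mathcal P_I$ of strength at most $\rho$ with $\beta=\beta_1$, against which every test of $\beta=0$ with level $\alpha$ over $\mathcal P_I$ has power at most $2\alpha$.*

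By (a), rejecting when the interval excludes zero has power at least $1-\alpha$ whenever the strength is at most $\rho$ and $|\beta|>C\psi_I$. Part (c) is the converse. The term $\rho^{L+1}$ appears there because no larger effect is possible at strength $\rho$.

At $\rho=1$, (6) equals $n^{-1/2}+s^{(L+1)/2}(\log p)/n$. The vector $B_d\cdots B_2$ can have $s^L$ nonzero entries, so the one-layer theory would suggest a second term of $s^L(\log p)/n$. The intermediate layers reduce the effective sparsity from $s^L$ to $s^{(L+1)/2}$, and no method can reduce it further.

### 3.2 Complete Mediation

Set $e_0=1$ and define

$$
\begin{aligned}
e_h&=\max_{0\le k<h}\ \rho^k\min\{\lambda,\ s^{1+k/2}\lambda\,e_{h-1-k}\}\qquad(h=1,\dots,L),\\
\psi_C&=\max_{0\le k\le L}\ \rho^k\min\{n^{-1/2},\ s^{1+k/2}\lambda\,e_{L-k}\}.
\end{aligned}\tag{7}
$$

**Theorem 2.** *Under Assumption 3, for every $\rho\in[0,1]$, statements (a), (b) and (c) of Theorem 1 hold for the interval of Section 2.4, with $\mathcal P_C$ and $\psi_C$ in place of $\mathcal P_I$ and $\psi_I$. As there, (b) and (c) require $s^L\le p^{1/2-\xi}$.*

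For one layer, $\psi_C\asymp\rho n^{-1/2}+\min\{n^{-1/2},s(\log p)/n\}$. When all links vanish and $s\lambda\le1$, $\psi_C=\min\{n^{-1/2},\lambda(s\lambda)^L\}$. For bounded $s$, this is $n^{-(L+1)/2}$ up to powers of $\log p$.

The gain in power can be correspondingly large. At strength $\rho$, an effect of order $\rho^{L+1}$ is detected once $n$ exceeds a large multiple of $\rho^{-2}s^{(L+1)/2}\log p$, already by Theorem 1. Regressing $Y$ on $S$ needs $n$ of order $\rho^{-2(L+1)}$.

The next two propositions describe the solution of (7).

**Proposition 1.** *Let $n\to\infty$ under Assumption 3.*

*(a) If $0<\rho\to0$, then $\psi_C=O(\rho^Ln^{-1/2})$ if and only if $s^{(L+1)/2}\log p=O(\rho n^{1/2})$.*

*(b) Suppose $\rho\in(0,1]$ is fixed, $\log p=n^{o(1)}$ and $s=n^{b+o(1)}$, where $1/(K+2)<b<1/(K+1)$ for an integer $K\ge0$. Then $\psi_C=\rho^{\min(K,L)}n^{-1/2}$ for all large $n$.*

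The constants in Theorem 2 do not depend on $\rho$, so part (b) is informative for small fixed $\rho$. The gain from a first layer is lost at $s\approx n^{1/2}$, that from a second at $n^{1/3}$, that from a third at $n^{1/4}$, and so on.

**Proposition 2.** *Let $\log p=n^{o(1)}$, $\rho=n^{-a}$ and $s=n^{b+o(1)}$, with $a>0$ and $0<b<1$. For each fixed $L$, $\psi_C=n^{-x_{L+1}+o(1)}$, where $x_0=0$ and*

$$
x_h=\tfrac12+\min_{0\le k<h}\bigl[ak+\{x_{h-1-k}-b(1+k/2)\}_+\bigr].\tag{8}
$$

*(a) If $b\ge1/2$, then $x_h=1/2$ for all $h\ge1$.*

*(b) If $2a<b<1/2$, put $K=\lceil(1-2b)/(b-2a)\rceil$. Then $x_h\le1/2+aK$ for all $h$, with equality for all large $h$.*

*(c) If $b\le2a$ and $b<1/2$, then $x_h\to\infty$ and $x_h/h\to\min(a-b/2,\ 1/2-b)$.*

The boundary $b=2a$ is $s\rho^2=1$ on the polynomial scale. Above it, arbitrarily many layers give no better exponent than a known chain with $K$ mediators. The limits in $h$ concern exponents, and are taken after $n\to\infty$.

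## 4 Numerical illustration

The table evaluates (8) for $s=n^{1/4}$. Its entries are $24x_{L+1}$, so 12 corresponds to the least squares rate $n^{-1/2}$ and 24 to $n^{-1}$.

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | limit |
|---|---|---|---|---|---|---|---|---|---|
| $\rho=n^{-1/12}$ | 14 | 16 | 16 | 18 | 18 | 19 | 19 | 20 | 24 |
| $\rho=n^{-1/6}$ | 16 | 19 | 20 | 24 | 25 | 28 | 29 | 30 | $\infty$ |

The first row lies above the transition and the second below it. The delta-method values for a known chain would be $12+2L$ and $12+4L$. In the first row, a third layer leaves the exponent unchanged, while a fourth improves it.

## 5 Discussion

High-dimensional mediators can improve the rate at which a weak effect is detected, and Theorems 1 and 2 give the size of the improvement. The results hold up to constants that depend on $L$. They do not identify an efficient asymptotic variance, and the tuning constants supplied by the proofs are conservative.

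The lower bounds use the requirement of coverage for every $\gamma$. The least favourable laws perturb $\gamma$ by at most $\lambda$ in each entry, but the perturbation can have a large Euclidean norm. A known bound on $\|\gamma\|_2$ may therefore allow shorter intervals in some regimes. We have not treated that problem, a growing number of layers, or lower bounds when $s^L$ exceeds $p^{1/2}$.

As in the one-layer model, independence of the errors across layers rules out unmeasured confounding between layers. The procedure of Section 2.4 also relies on complete mediation being correct.

## Appendix: Proofs of theorems

### A.1 Upper bounds

**Lemma 1.** *The point of smallest Euclidean norm in $\{u:\|u-x\|_1\le r\}$ also has the smallest $\ell_1$ norm in that set.*

*Proof.* If $\|x\|_1\le r$, the point is zero. Otherwise, the optimality conditions give $u_t=\operatorname{sign}(x_t)\min(|x_t|,\tau)$, where $\sum_t(|x_t|-\tau)_+=r$. Its $\ell_1$ norm is $\|x\|_1-r$, which is minimal by the triangle inequality. ∎

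**Proof of Theorems 1(a) and 2(a).**

*Step 1: a good event.* The paired observations are independent. Their errors are independent across layers, have the same covariances as before, and satisfy the bounds in Assumption 1.

The stacked vector of all layers equals $(I-\mathcal A)^{-1}$ times the stacked errors. Here $\mathcal A$ is strictly block lower triangular, $\|\mathcal A\|\le dM$ and $\mathcal A^d=0$. Both $I-\mathcal A$ and its inverse therefore have bounded norm. It follows that the rows of $\mathbf Z_j$ are uniformly sub-Gaussian, with a common covariance $\Sigma_j$ whose eigenvalues lie in $[c,C]$. The same holds in fold 1.

We use two standard results.

- Let $\mathbf Z$ have $m\ge Cs\log p$ such independent rows. With probability at least $1-2e^{-cm}$, we have $\|\mathbf Zx\|_2^2\ge cm\|x_T\|_2^2$ whenever $|T|\le s$ and $\|x_{T^c}\|_1\le3\|x_T\|_1$ (Rudelson and Zhou, 2013).
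- On that event, suppose $y=\mathbf Zx_0+\epsilon$ with $x_0$ $s$-sparse and $\|\mathbf Z^\top\epsilon\|_\infty/m\le\tau/2$. Then any minimizer of $\|y-\mathbf Zx\|_2^2/(2m)+\tau\|x\|_1$ is within $Cs\tau$ of $x_0$ in $\ell_1$ (Bickel, Ritov and Tsybakov, 2009).

Bernstein's inequality and a union bound verify the noise condition for all regressions, with $\tau=C_0\lambda$. Hence, with probability at least $1-C/p$,

$$
\text{every row of every }\hat A_j-A_j\text{ has }\ell_1\text{ norm at most }C_1s\lambda.\tag{9}
$$

The vector $\bar v_{j-1}$ depends only on $I_0$ and folds $1,\dots,j-1$. Condition on these, and apply Bernstein's inequality to $w^*=\mathbf Z_j\Sigma_j^{-1}\iota(\bar v_{j-1})$. With probability at least $1-C/p$, this vector is feasible in (5) and has norm at most $Cm^{1/2}\|\bar v_{j-1}\|_2$. Thus, for all $j$,

$$
\text{the program for }w_j\text{ is feasible and }\|w_j\|_2\le Cm^{1/2}\|\bar v_{j-1}\|_2.\tag{10}
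$$

Call an entry layer $l$ admissible if $l=1$ or mediation is complete. The vectors $u_j$ depend only on fold 1. Given that fold, for admissible $l$, the variable $u_l^\top(\tilde v_l-v_l)$ is centred and sub-Gaussian with variance proxy $C\|u_l\|_2^2/n$. This uses $\sum_{I_0}S_i^2\ge n/2$. Also, $\mathbf E_j$ is independent of $(w_j,u_j)$. For a target variable in layer $h$, we therefore have

$$
|u_l^\top(\tilde v_l-v_l)|\le C\kappa_h\|u_l\|_2,\qquad
|m^{-1}w_j^\top\mathbf E_ju_j|\le C\kappa_hm^{-1/2}\|w_j\|_2\|u_j\|_2\tag{11}
$$

for all admissible $l\le h$ and all $2\le j\le h$. These bounds hold for all targets with $h<d$ except with probability $C/p$, and for the outcome except with probability $\alpha/2$.

For large $p_0$, (9)–(11) hold together with probability at least $1-\alpha$. We work on this event.

*Step 2: coverage.* We show by induction on $h$ that every admissible $T_l$ is within $R_l$ of $u_h^\top v_h$. For earlier layers, the induction hypothesis and soft-thresholding give

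$$
\|\bar v_j-v_j\|_\infty\le2\hat e_j,\qquad\|\bar v_j\|_2\le\|v_j\|_2\qquad(j<h).\tag{12}
$$

Put $\delta_j=A_j^\top u_j-f_j$. By (2) and (9), $\|\delta_j\|_1\le2C_1s\lambda\|u_j\|_1$. Moreover,

$$
\delta_j^\top\iota(v_{j-1})=u_j^\top v_j-u_{j-1}^\top v_{j-1},\qquad
\mathbf G_ju_j-\mathbf Z_jf_j=\mathbf Z_j\delta_j+\mathbf E_ju_j .
$$

Summing over $j$ yields

$$
T_l-u_h^\top v_h=u_l^\top(\tilde v_l-v_l)+\sum_{j=l+1}^h\Bigl[m^{-1}w_j^\top\mathbf E_ju_j+\delta_j^\top\{m^{-1}\mathbf Z_j^\top w_j-\iota(v_{j-1})\}\Bigr].
$$

By (5) and (12), the vector in braces has sup norm at most $C_1\lambda\|\bar v_{j-1}\|_2+2\hat e_{j-1}$. Together with (10) and (11), this bounds the error by $R_l$ when $C_2$ is large. The case $h=d$ proves honesty. No bound on $\gamma$ was used.

*Step 3: length.* Suppose the strength is at most $\rho$. By (9), $B_j^\top u_j$ is feasible in (2). Each row of $B_j$ has $\ell_1$ norm at most $\rho s^{1/2}$. Lemma 1 and (12) now give

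$$
\|u_j\|_2\le\rho^{h-j},\qquad\|u_j\|_1\le(\rho s^{1/2})^{h-j},\qquad\|\bar v_{j-1}\|_2\le\rho^{j-1}.
$$

Since $\rho^{h-1}\le\rho^{h-l}$,

$$
R_l\le C\Bigl\{\kappa_h\rho^{h-l}+\sum_{j=l+1}^hs\lambda(\rho s^{1/2})^{h-j}(\hat e_{j-1}+\lambda\rho^{j-1})\Bigr\}.\tag{13}
$$

For incomplete mediation, put $\varpi=\max(\rho s^{1/2},s\lambda)$. We have $\hat e_1=C_2\lambda$. If $h\ge2$ and $\hat e_j\le C\lambda\varpi^{j-1}$ for all $j<h$, then (13) gives

$$
R_1\le C(\kappa_h\rho^{h-1}+s\lambda^2\varpi^{h-2})\le C\lambda\varpi^{h-1}.
$$

This closes the induction. At $h=d$, the first inequality proves Theorem 1(a).

For complete mediation, suppose $\hat e_j\le Ce_j$ for $1\le j<h$. The term $k=j-1$ of (7) shows that $e_j\ge\lambda\rho^{j-1}\ge\lambda\rho^j$. Define

$$
U_k=\kappa_h\rho^k,\qquad V_k=\rho^ks^{1+k/2}\lambda e_{h-1-k}.
$$

Then (13) gives $R_{h-k}\le C(U_k+\sum_{k'<k}V_{k'})$. Take the smallest $k$ with $U_k\le V_k$, which exists because $U_{h-1}\le V_{h-1}$. For this $k$,

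$$
R_{h-k}\le C\sum_{k'\le k}\min(U_{k'},V_{k'})\le C\max_{k'<h}\min(U_{k'},V_{k'}).
$$

The last maximum is $e_h$ for $h<d$ and $\psi_C$ for $h=d$. This proves Theorem 2(a). ∎

### A.2 Lower bounds

Put $q=s-1$, so that $q\ge s/2$. A *tree* of depth $k$ has a root in some layer $h$ and $q^k$ leaves in layer $h-k$. Each non-leaf node has $q$ parents of its own in the preceding layer. The leaves are independent $N(0,1)$. Every other node equals $\rho/(2q^{1/2})$ times the sum of its parents, plus independent $N(0,1-\rho^2/4)$ noise. All nodes have variance one.

To *shift* a tree by $\mu$ is to add $\mu S_i$ to the equation of every leaf. The root then has mean $\theta S_i$, and the vector of added coefficients has Euclidean norm $t$, where

$$
\theta=(\rho q^{1/2}/2)^k\mu,\qquad t=q^{k/2}|\mu|.\tag{14}
$$

The next lemma shows that weak edges from shifted trees can imitate a direct effect.

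**Lemma 2.** *Take $J$ groups of $N$ independent trees of depth $k$. Take $J/q$ further variables, each assigned $q$ groups of its own. Define two laws for the sample of size $n$.*

- *Under $Q'$, one tree is drawn independently and uniformly from each group, the same for all subjects, and shifted by $\mu$. Each further variable equals $\omega$ times the sum of its $q$ drawn roots, plus $\zeta S_i$, plus independent $N(0,1-q\omega^2)$ noise.*
- *Under $Q$, no tree is shifted. The further variables are independent $N\{(\zeta+q\omega\theta)S_i,1\}$, and are independent of the trees.*

*If $q\omega^2\le1/4$, then $\chi^2(Q',Q)\le\exp\{Je^{2n(\omega^2+t^2)}/N\}-1$.*

*Proof.* The blocks formed by one further variable $W$ and its groups are independent under both laws. Consider one block. Use as coordinates $W-(\zeta+q\omega\theta)S_i$ and the standardized errors of the unshifted trees. These are standard normal under $Q$, and each root is a linear combination of its tree's coordinates with a unit coefficient vector.

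Let $\Lambda_x$ be the likelihood ratio for a draw $x$. Suppose that two draws $x,x'$ share a set $O$ of $o$ trees. Given $W$ and the trees in $O$, the ratios $\Lambda_x$ and $\Lambda_{x'}$ are independent under $Q$. Both have conditional mean $\Lambda_O$, the likelihood ratio of the marginal law of $W$ and those trees. Hence $\mathrm E_Q\Lambda_x\Lambda_{x'}=\mathrm E_Q\Lambda_O^2$.

For subject $i$, that marginal law is $N(S_i\nu,I+H)$. Here $\|\nu\|_2^2=ot^2$, and the only possibly nonzero eigenvalues of $H$ are $\pm\omega o^{1/2}$. Gaussian integration and $\|H\|\le1/2$ give

$$
\mathrm E_Q\Lambda_O^2=\prod_{i=1}^n\det(I-H^2)^{-1/2}\exp\{S_i^2\nu^\top(I-H)^{-1}\nu\}\le\exp\{2no(\omega^2+t^2)\}.
$$

For independent draws, $o$ is binomial with parameters $q$ and $1/N$. The second moment of the mixture likelihood ratio for one block is thus at most $\{1+e^{2n(\omega^2+t^2)}/N\}^q$. Multiplying over the $J/q$ blocks proves the claim. ∎

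**Proof of parts (b) and (c) of Theorems 1 and 2.**

*Step 1: the base law.* A *plan* is a sequence of nonnegative integers $(k_0,\dots,k_R)$ with $\sum_r(k_r+1)=d$. Put

$$
h_0=d,\qquad h_{r+1}=h_r-k_r-1,\qquad N=\lfloor(p-1)/s^L\rfloor,\qquad\omega=\xi^{1/2}\lambda/2 .
$$

Assumption 3 gives $q\omega^2\le1/4$. For large $p_0$, we also have $N\ge p/(4s^L)$.

The base law $P_0$ consists of independent, unshifted trees. Level 0 is one tree of depth $k_0$, rooted at $Y$. Level $r\ge1$ consists of $q^{d-h_r}$ groups of $N$ trees of depth $k_r$, rooted in layer $h_r$. Different levels occupy different layers, and each mediator layer uses at most $Nq^L\le p-1$ variables. Unused variables are independent $N(0,1)$. This law has complete mediation, strength at most $\rho$, and $\beta=0$.

*Step 2: a sequence of mixtures.* Choose shifts $\mu_0,\dots,\mu_R$, with $\theta_r,t_r$ as in (14), satisfying

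$$
\mu_r=q\omega\theta_{r+1}\qquad(r<R).\tag{15}
$$

Call the level-0 tree active, and draw one active tree uniformly from every other group. The active trees of level $r<R$ have $q^{d-h_{r+1}-1}$ leaves in total. We can therefore assign $q$ groups of level $r+1$ to each of these leaves.

To *connect* levels $r$ and $r+1$, give each active leaf of level $r$ its $q$ drawn roots as parents, with weight $\omega$, and reduce its noise variance to $1-q\omega^2$. Let $Q_r$ be the mixture law of the sample when levels $0,\dots,r$ are connected and only the active trees of level $r$ are shifted, by $\mu_r$.

The leaves of level $R$ lie in layer 1, so their shifts are entries of $\gamma$. In each component of $Q_R$, the rows of $B_j$ have disjoint supports and norm at most $1/2$ for $j\ge2$. All noise variances lie in $[3/4,1]$. Thus every component belongs to $\mathcal P_C$, and by (15) it has $\beta=\theta_0$.

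To compare $Q_{r+1}$ with $Q_r$, condition on the draws at levels up to $r$. Lemma 2 applies to the trees of level $r+1$ and the active leaves of level $r$. All remaining variables are generated from these by the same Markov kernel under both laws. If $t_{r+1}\le\omega$, then

$$
Je^{2n(\omega^2+t_{r+1}^2)}/N\le4s^{2L}p^{\xi-1}\le4p^{-\xi}.
$$

By convexity of total variation, for large $p_0$,

$$
\mathrm{TV}(Q_{r+1},Q_r)\le\alpha/(2d).\tag{16}
$$

Finally, $Q_0$ is a Gaussian mean shift of $P_0$, with Mahalanobis length $n^{1/2}t_0$. Hence

$$
\mathrm{TV}(Q_0,P_0)\le n^{1/2}t_0/2.\tag{17}
$$

*Step 3: complete mediation.* Let $k_0$ attain the maximum defining $\psi_C$. While $h_r>0$, let $k_r$ attain the maximum defining $e_{h_r}$. This produces a plan. Write $\eta_0=\psi_C$ and $\eta_r=e_{h_r}$ for $r\ge1$. These numbers are positive, so each $\rho^{k_r}$ is positive, and $\theta_0$ determines all the shifts. By (7),

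$$
\eta_r\le\kappa_{h_r}\rho^{k_r}\quad(r\le R),\qquad
\eta_r\le s\lambda(\rho s^{1/2})^{k_r}\eta_{r+1}\quad(r<R).
$$

The second inequality, with (14) and (15), gives $|\theta_{r+1}|/\eta_{r+1}\le C|\theta_r|/\eta_r$. The first then gives

$$
t_r=2^{k_r}|\theta_r|/\rho^{k_r}\le C\kappa_{h_r}|\theta_0|/\psi_C .
$$

If $|\theta_0|\le c\psi_C$ with $c$ small, then $t_0\le\alpha n^{-1/2}$ and $t_r\le\omega$ for $r\ge1$. Now (16) and (17) imply $\mathrm{TV}(Q_R,P_0)\le\alpha$.

*Step 4: incomplete mediation.* The plan $(L)$ and (17) allow any $|\theta_0|\le\alpha(\rho/2)^Ln^{-1/2}$.

For a plan with $R\ge1$, modify $Q_R$ by giving each active leaf of level $R-1$ the direct effect $-\mu_{R-1}$. Its components lie in $\mathcal P_I$ and still have $\beta=\theta_0$. Remove all shifts from $Q_r$ for $r<R$, so that $Q_0=P_0$.

Apply Lemma 2 with $\zeta=-\mu_{R-1}$ to compare $Q_R$ with $Q_{R-1}$, and with $\mu=\zeta=0$ for the other comparisons. This gives $\mathrm{TV}(Q_R,P_0)\le\alpha$ under the single condition $t_R\le\omega$. The plans $(L-1,0)$ and $(0,\dots,0)$ therefore allow, respectively, any

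$$
|\theta_0|\le q\omega^2(\rho q^{1/2}/2)^{L-1}\qquad\text{and}\qquad|\theta_0|\le\omega(q\omega)^L .
$$

The largest of these three ranges contains $[-c\psi_I,c\psi_I]$.

*Step 5: conclusion.* Let $\psi$ be the relevant rate. For (b), take $\theta_0=c\psi$. An honest interval contains $\theta_0$ with $Q_R$-probability at least $1-\alpha$, and hence with $P_0$-probability at least $1-2\alpha$. It contains zero with $P_0$-probability at least $1-\alpha$. It thus contains both with probability at least $1-3\alpha$.

For (c), the case $\beta_1=0$ is immediate, so assume $\rho>0$. Use one unused variable in each layer to add a chain from $S$ to $Y$, in both $P_0$ and $Q_R$. Give its first edge weight $\beta_1(2/\rho)^L$ and its other edges weight $\rho/2$. This applies the same map to the data under both laws, so it does not increase total variation.

The outcome now has at most $q+1=s$ parents, and all laws remain in the relevant class. If $c\le2^{-L}$, the new base law has strength at most $\rho$ and $\beta=\beta_1$. Taking $\theta_0=-\beta_1$ makes every component of the mixture a null law. A level-$\alpha$ test therefore has power at most $2\alpha$ at the new base law. ∎

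### A.3 The recursion

**Proof of Proposition 1.** (a) Since $e_1=\lambda$, the term $k=L-1$ of $\psi_C$ is $\rho^{L-1}\min\{n^{-1/2},s^{(L+1)/2}\lambda^2\}$. Because $\rho\to0$, this proves necessity.

Conversely, the stated condition implies $s^{(L+1)/2}\lambda=O(\rho)$. Induction in (7) gives $e_h=O(\lambda\rho^{h-1})$ for $1\le h\le L$. Each term of $\psi_C$ with $k<L$ is then $O(\rho^{L-1}s^{(L+1)/2}\lambda^2)=O(\rho^Ln^{-1/2})$. The term $k=L$ equals $\rho^Ln^{-1/2}$.

(b) We have $\lambda\rho^L\le e_h\le\lambda$ for $1\le h\le L$. For $k<L$, the $k$th term of $\psi_C$ is therefore $o(n^{-1/2})$ if $b(k+2)<1$, and eventually equals $\rho^kn^{-1/2}$ if $b(k+2)>1$. The term $k=L$ equals $\rho^Ln^{-1/2}$. The maximum is eventually attained at $k=\min(K,L)$. ∎

**Proof of Proposition 2.** Taking logarithms in (7) gives (8). With $g_k=1/2-b+k(a-b/2)$, it can be written

$$
x_h=\min_{0\le k<h}\max\{1/2+ak,\ g_k+x_{h-1-k}\}.
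$$

Two facts follow by induction on $h$.

(i) If $g_K\le0$, then $x_h\le1/2+aK$. To see this, take $k=\min(K,h-1)$.

(ii) If $K\ge1$ and $g_k\ge g>0$ for all $k<K$, then $x_h\ge\min(1/2+aK,\ gh/K)$. Indeed, terms with $k\ge K$ are at least $1/2+aK$, and the others are at least $g+x_{h-1-k}$.

Part (a) follows from (i) with $K=0$. In part (b), $K$ is the first index with $g_K\le0$, so (i) and (ii) give the claim.

In part (c), (ii) holds for every $K$, so $x_h\to\infty$. Let $\sigma=\min(a-b/2,1/2-b)$, which equals $\inf_kg_k/(k+1)$. Induction gives $x_h\ge\sigma h$. For fixed $k$ and large $h$, we have $x_{h-1-k}\ge1/2+ak$, and hence $x_h\le g_k+x_{h-1-k}$. Therefore $\limsup_hx_h/h\le g_k/(k+1)$ for every $k$, which completes the proof. ∎
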